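# Short Proofs of $\mathcal H$-Consistency Estimation Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two main theorems of Awasthi, Mao, Mohri and Zhong (2022), which bound a target estimation error by a surrogate estimation error over a hypothesis set $\mathcal H$. We remove the truncation in these theorems before taking any expectation, after which both follow from one supporting line. The first theorem then needs one assumption fewer, and its additive term is never larger than the original one.

We also simplify the long part of their theory, the explicit bounds for linear functions and one-hidden-layer networks. Three short arguments, each a comparison with constant predictors, replace twenty-one separate derivations. They cover the zero-one loss, the adversarial loss and Massart's noise condition, and show that the adversarial constants are optimal.

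## 1. Introduction

A classifier is usually trained with one loss and judged with another. The training loss, or *surrogate*, is chosen for ease of optimization, while the *target* loss describes the task. How much does a small surrogate estimation error reveal about the target estimation error?

For the family of all measurable functions, the excess error bounds of Zhang (2004), Bartlett et al. (2006) and Steinwart (2007) answer this question. Long and Servedio (2013) showed that the answer can change when the hypothesis set is restricted. Awasthi, Mao, Mohri and Zhong (2022), henceforth AMMZ, gave quantitative guarantees for arbitrary hypothesis sets. Their main theorems are a convex $\Psi$-bound and a concave $\Gamma$-bound, which they make explicit one loss and one hypothesis set at a time.

We first prove both main theorems at full strength (Section 3). Their truncation parameter $\epsilon$ only shifts $\Psi$ or $\Gamma$ by a constant. This observation removes the decomposition of the regret, the subadditivity step and the assumption $\Psi(0)\ge0$ from the original proof. The saving here is modest, and at $\epsilon=0$ our argument is the classical one. That step cannot be avoided, since the $\Psi$-bound contains Jensen's inequality for non-negative convex functions vanishing at zero.

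The larger saving is in the explicit bounds (Sections 4 and 5). AMMZ evaluate or estimate the best-in-class conditional risk at every input and then minimize over inputs. We instead compare with constant predictors. These belong to each hypothesis set considered, are unaffected by an adversary, and are optimal at the origin. One argument therefore handles linear functions and networks, with or without an adversary, and also proves tightness.

Earlier work, and the ideas we take from it, are discussed in Appendix A. No proof below relies on a result of AMMZ.

## 2. Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$, let $\eta(x)=\mathcal D(Y=1\mid X=x)$, and let $\mathcal H$ be a set of real-valued functions. For a non-negative loss $\ell$, define the conditional risk and its infimum by
$$
\mathcal C_\ell(h,x)=\eta(x)\,\ell(h,x,+1)+(1-\eta(x))\,\ell(h,x,-1),
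\qquad
\mathcal C^*_\ell(x)=\inf_{h\in\mathcal H}\mathcal C_\ell(h,x).
$$
The risk is $\mathcal R_\ell(h)=\mathbb E\,\mathcal C_\ell(h,X)$, and $\mathcal R^*_{\ell,\mathcal H}$ is its infimum over $\mathcal H$. As is implicit in AMMZ, we assume that the functions integrated are measurable and that the risks of the hypothesis under study are finite.

**Minimizability gap.** The gap is $\mathcal M_{\ell,\mathcal H}=\mathcal R^*_{\ell,\mathcal H}-\mathbb E\,\mathcal C^*_\ell(X)$. All bounds concern the quantity
$$
\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}+\mathcal M_{\ell,\mathcal H}.
$$
Given a target loss $\ell_2$, a surrogate $\ell_1$ and $h\in\mathcal H$, the *conditional regrets* are
$$
U(x)=\mathcal C_{\ell_2}(h,x)-\mathcal C^*_{\ell_2}(x),
\qquad
V(x)=\mathcal C_{\ell_1}(h,x)-\mathcal C^*_{\ell_1}(x).
$$
Both are non-negative, and the definitions give
$$
\mathcal E_{\ell_2}(h)=\mathbb E\,U,\qquad \mathcal E_{\ell_1}(h)=\mathbb E\,V. \tag{1}
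$$
We write $\langle u\rangle_\epsilon=u\,\mathbf 1_{u>\epsilon}$.

**Losses and hypothesis sets.** In Sections 4 and 5, $\mathcal X$ is the unit $\ell_p$-ball of $\mathbb R^d$. The *standard pair* $(\ell_2,\ell_1)$ consists of $\ell_{0-1}=\mathbf 1_{\operatorname{sign}h(x)\ne y}$, with $\operatorname{sign}0=+1$, and the margin loss $\Phi(yh(x))$. The *adversarial pair* consists of
$$
\ell_\gamma=\sup_{\|x'-x\|_p\le\gamma}\mathbf 1_{yh(x')\le0},
\qquad
\widetilde\Phi=\sup_{\|x'-x\|_p\le\gamma}\Phi(yh(x')).
$$
With $q$ conjugate to $p$, we consider
$$
\begin{aligned}
\mathcal H_{\rm lin}&=\{x\mapsto w\cdot x+b:\ \|w\|_q\le W,\ |b|\le B\},\\
\mathcal H_{\rm NN}&=\Big\{x\mapsto\textstyle\sum_{j=1}^n u_j(w_j\cdot x+b)_+:\ \|u\|_1\le\Lambda,\ \|w_j\|_q\le W,\ |b|\le B\Big\},
\end{aligned}
$$
where $B,\Lambda>0$, and the set $\mathcal H_{\rm all}$ of all measurable functions. All three are *symmetric*, that is, closed under $h\mapsto-h$.

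At a point $x$, let $y^*$ be a most likely label and let $\tau=|2\eta(x)-1|$, so that $y^*$ has probability $\frac{1+\tau}2$. *Massart's noise condition* with $\beta\in(0,\frac12]$ requires $\tau\ge2\beta$ almost surely (Massart and Nédélec, 2006).

## 3. General theorems

In this section, the input space, the losses and the hypothesis set are arbitrary.

**Theorem 1 (Distribution-dependent $\Psi$-bound).** *Let $\Psi\colon\mathbb R_+\to\mathbb R$ be convex, $\epsilon\ge0$ and $h\in\mathcal H$. If $\Psi(\langle U(x)\rangle_\epsilon)\le V(x)$ for all $x$, then*
$$
\Psi\big(\mathcal E_{\ell_2}(h)\big)\le\mathcal E_{\ell_1}(h)+\max\{\Psi(0),\Psi(\epsilon)\}-\Psi(0). \tag{2}
$$

**Theorem 2 (Distribution-dependent $\Gamma$-bound).** *Let $\Gamma\colon\mathbb R_+\to\mathbb R$ be concave, $\epsilon\ge0$ and $h\in\mathcal H$. If $\langle U(x)\rangle_\epsilon\le\Gamma(V(x))$ for all $x$, then*
$$
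\mathcal E_{\ell_2}(h)\le\Gamma\big(\mathcal E_{\ell_1}(h)\big)+\epsilon .
$$

Both are proved in Appendix B. Theorem 1 of AMMZ assumes in addition that $\Psi(0)\ge0$ and omits the last term of (2), so it follows from ours. Theorem 2 is their Theorem 2.

To see that Theorem 1 contains Jensen's inequality, take $\Psi\ge0$ with $\Psi(0)=0$, a function $Z\ge0$, and $\mathcal H=\{h_0,h\}$. Give $h_0$ zero losses, and set $\ell_2(h,x,y)=Z(x)$ and $\ell_1(h,x,y)=\Psi(Z(x))$. For $\epsilon=0$, (2) reads $\Psi(\mathbb EZ)\le\mathbb E\Psi(Z)$.

The regrets at $x$ depend on the distribution only through the number $\eta=\eta(x)$. Let $S$ be the set of regret pairs $(u,v)$ obtained from all triples $(h,x,\eta)\in\mathcal H\times\mathcal X\times[0,1]$.

**Corollary 1 (Distribution-independent bound and tightness).** *If $\Psi$ is convex and $\Psi(\langle u\rangle_\epsilon)\le v$ on $S$, then (2) holds for every distribution and every $h\in\mathcal H$. Moreover, each point of $S$ equals $(\mathcal E_{\ell_2}(h),\mathcal E_{\ell_1}(h))$ for some distribution and some $h\in\mathcal H$.*

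The first claim is Theorem 1. The second is (1) for the distribution concentrated at $x$ with $\eta(x)=\eta$. Appendix F derives Theorems 4–6 of AMMZ from this corollary, and shows that their Theorem 3 needs an additional condition.

## 4. Guarantees for the zero-one loss

### 4.1 General tools

The two lemmas below apply to both target losses. They are proved in Appendix C.

**Lemma 1.** *Let $\ell_2$ be $\ell_{0-1}$ or $\ell_\gamma$, and suppose that some hypothesis has zero target loss at $(x,y^*)$. Then $\mathcal C^*_{\ell_2}(x)=\frac{1-\tau}2$ and*
$$
U(x)=\begin{cases}0&\text{if }\ell_2(h,x,y^*)=0,\\ \tau&\text{if }\ell_2(h,x,-y^*)=0,\\ \frac{1+\tau}2&\text{otherwise.}\end{cases}
$$
*The last case does not occur for $\ell_{0-1}$.*

**Definition 1 (Anchored hypothesis set).** For $A\in(0,\infty]$, we call $\mathcal H$ *$A$-anchored* if it contains every real constant function $a$ with $|a|\le A$, and $|h(0)|\le A$ for all $h\in\mathcal H$.

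Setting the weights $w$ or $w_j$ to zero, and evaluating at the origin, shows that the three sets of Section 2 are anchored:
$$
A=B\ \text{ for }\mathcal H_{\rm lin},\qquad A=\Lambda B\ \text{ for }\mathcal H_{\rm NN},\qquad A=\infty\ \text{ for }\mathcal H_{\rm all}.
$$
An anchored set satisfies the assumption of Lemma 1 at every $x$, since it contains constants of both signs.

**Definition 2 (Balanced loss and its transformation).** We call $\Phi\colon\mathbb R\to\mathbb R_+$ *balanced* if it is continuous and non-increasing, and $\Phi(a)+\Phi(-a)\ge2\Phi(0)$ for all $a$. For $t\in[0,1]$ and real $a$, set
$$
f_t(a)=\tfrac{1+t}2\,\Phi(a)+\tfrac{1-t}2\,\Phi(-a),
\qquad
\mathcal T(t)=\sup_{0\le a\le A}\big[\Phi(0)-f_t(a)\big].
$$

Convex non-increasing losses are balanced, and so is the sigmoid loss. As a supremum of affine functions of $t$, the function $\mathcal T$ is convex. It satisfies $0\le\mathcal T\le\Phi(0)$ and $\mathcal T(0)=0$.

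**Lemma 2.** *Let $\mathcal H$ be $A$-anchored and $\Phi$ balanced. For both the standard and the adversarial pair:*

*(a) if $U(x)>0$, then $V(x)\ge\mathcal T(\tau)$;*

*(b) at the origin, $\mathcal C^*_{\ell_1}(0)=\Phi(0)-\mathcal T(\tau)$.*

### 4.2 Linear hypotheses and ReLU networks

**Theorem 3 (Explicit bound and tightness).** *Let $\mathcal H$ be $A$-anchored and $\Phi$ balanced.*

*(a) For every distribution and every $h\in\mathcal H$,*
$$
\mathcal T\big(\mathcal E_{\ell_{0-1}}(h)\big)\le\mathcal E_\Phi(h).
$$

*(b) For all $t\in[0,1]$ and $\delta>0$, some distribution and some $h\in\mathcal H$ satisfy $\mathcal E_{\ell_{0-1}}(h)=t$ and $\mathcal E_\Phi(h)\le\mathcal T(t)+\delta$.*

*(c) Under Massart's noise condition with $\beta$, every $h\in\mathcal H$ satisfies*
$$
\frac{\mathcal T(2\beta)}{2\beta}\,\mathcal E_{\ell_{0-1}}(h)\le\mathcal E_\Phi(h).
$$

Appendix D contains the proof and the evaluation of $\mathcal T$ in Table 1. Taking $A=B$ and $A=\Lambda B$ gives the transformations of AMMZ for linear functions and networks. Their sixth loss, the $\rho$-margin loss, is covered by Theorem 4 below.

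**Table 1.** Transformations for an $A$-anchored set, with $\tanh\infty=1$ and $0\log0=0$.

| Loss | $\Phi(a)$ | $\mathcal T(t)$ |
|---|---|---|
| Hinge | $(1-a)_+$ | $\min\{A,1\}\,t$ |
| Quadratic | $(1-a)_+^2$ | $t^2$ if $t\le A$; otherwise $2At-A^2$ |
| Exponential | $e^{-a}$ | $1-\sqrt{1-t^2}$ if $t\le\tanh A$; otherwise $1-\cosh A+t\sinh A$ |
| Logistic | $\log_2(1+e^{-a})$ | $\frac{1+t}2\log_2(1+t)+\frac{1-t}2\log_2(1-t)$ if $t\le\tanh\frac A2$; otherwise $\frac{tA}{2\ln2}-\log_2\cosh\frac A2$ |
| Sigmoid | $1-\tanh(ka)$, $k>0$ | $\tanh(kA)\,t$ |

For $\mathcal H_{\rm all}$, both minimizability gaps vanish: at each $x$, predict the first $\delta$-optimal rational in a fixed enumeration, and let $\delta\to0$. Part (c) thus contains the three non-adversarial Massart bounds of AMMZ, without their restriction $\mathcal E_\Phi(h)\le\mathcal T(2\beta)$.

## 5. Guarantees for the adversarial loss

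### 5.1 The $\rho$-margin loss

The loss $\Phi_\rho(a)=\min\{1,(1-a/\rho)_+\}$, with $\rho>0$, is not balanced. It has a direct treatment, which is the same with or without an adversary.

**Theorem 4 ($\rho$-margin bound and tightness).** *Let $\mathcal H$ be symmetric and $A$-anchored, and let $\kappa=\min\{A,\rho\}/\rho$. Let $(\ell_2,\ell_1)$ be the standard or the adversarial pair for $\Phi_\rho$. Then, for every distribution and every $h\in\mathcal H$,*
$$
\kappa\,\mathcal E_{\ell_2}(h)\le\mathcal E_{\ell_1}(h).
$$
*For each $t\in[0,1]$, equality holds for some distribution and some $h$ with $\mathcal E_{\ell_2}(h)=t$.*

The proof is in Appendix E. For networks, AMMZ express the sharp adversarial constant through
$$
\inf_{x\in\mathcal X}\ \sup_{h\in\mathcal H_{\rm NN}}\ \inf_{\|x'-x\|_p\le\gamma}h(x'),
$$
which constant predictors bound from below by $\Lambda B$. Taking $x=x'=0$ shows that it equals $\Lambda B$. Theorem 4 therefore gives their sharp bound.

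### 5.2 Guarantees under Massart's noise condition

**Theorem 5 (Adversarial bound and tightness).** *Let $\mathcal H$ be $A$-anchored and $\Phi$ balanced. Under Massart's noise condition with $\beta$, every $h\in\mathcal H$ satisfies*
$$
\frac{2\,\mathcal T(2\beta)}{1+2\beta}\,\mathcal E_{\ell_\gamma}(h)\le\mathcal E_{\widetilde\Phi}(h).
$$
*Equality holds, with $\mathcal E_{\ell_\gamma}(h)=\frac12+\beta$, for $h=0$ and the distribution concentrated at the origin with $\eta(0)=\frac12+\beta$.*

The proof is in Appendix D. For the hinge and sigmoid losses, the constant is $\frac{4\beta}{1+2\beta}\min\{A,1\}$ and $\frac{4\beta}{1+2\beta}\tanh(kA)$ respectively. With $A=B$ and $A=\Lambda B$, these are the four adversarial Massart bounds of AMMZ. The theorem also applies to the other three losses of Table 1.

At $\beta=0$, the same example has target estimation error $\frac12$ and surrogate estimation error $0$. This is the example behind the negative result of AMMZ (their Theorem 7).

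## 6. Conclusion

The general $\mathcal H$-consistency bounds follow from a constant shift and one supporting line. Their explicit forms follow from a comparison with constant predictors, which is exact at the origin. This also explains why the optimal transformations depend on $B$ and $\Lambda$ but not on $W$ or $\gamma$.

## Appendix A. Related Work

Integrating an inequality between conditional regrets by Jensen's inequality is the method of Zhang (2004), Bartlett et al. (2006) and Steinwart (2007). AMMZ extended it to restricted hypothesis sets through identity (1). Mao et al. (2024a, 2024c) proved weighted versions, the first of which keeps the assumption $\Psi(0)\ge0$ and the original additive term. Point masses are used in the tightness proofs of AMMZ. The principle behind Corollary 1 also appears in Mao et al. (2024b, Appendix C) and Zhong (2025). Our Lemma 1 condenses Lemmas 1 and 2 of AMMZ.

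For $A=\infty$ and convex calibrated $\Phi$, the formula for $\mathcal T$ is due to Bartlett et al. (2006). Mao et al. (2024b) give it for hypothesis sets whose scores cover $\mathbb R$ at every input, and Mao et al. (2023) treat bounded sets in the multi-class setting. AMMZ already use constant predictors for one-sided estimates in their adversarial derivations. What we add is that this comparison suffices for all twenty-one cases in their Appendices K–N, and that it is exact at the origin.

The inequality defining a balanced loss is also known. Frank and Niles-Weed (2023) show that it characterizes adversarial inconsistency, and Frank (2025) states the formula for $\mathcal T$ with $A=\infty$ under it. These two works bound adversarial excess errors over all measurable functions without minimizability gaps, which our results do not do. Linear bounds under Massart's condition also appear in Mao et al. (2024c) and Frank (2025). Bao et al. (2020) study adversarial calibration under that condition.

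## Appendix B. Proof of Theorem 1 and Theorem 2

We use Jensen's inequality in the following form. For convex $F\colon\mathbb R_+\to\mathbb R$ and integrable $Z\ge0$ and $Z'$,
$$
F(Z)\le Z'\quad\Longrightarrow\quad F(\mathbb EZ)\le\mathbb EZ'. \tag{3}
$$
Indeed, if $\mathbb EZ=0$, then $Z=0$ almost surely and (3) is immediate. Otherwise $F$ has a supporting line at $\mathbb EZ$, of slope $s$ say, and we integrate $F(\mathbb EZ)+s(Z-\mathbb EZ)\le Z'$.

*Proof of Theorem 1.* Let $c=\max\{\Psi(0),\Psi(\epsilon)\}-\Psi(0)\ge0$. By convexity, $\Psi\le\Psi(0)+c$ on $[0,\epsilon]$, and above $\epsilon$ the truncation has no effect. Hence
$$
\Psi(U)\le\Psi(\langle U\rangle_\epsilon)+c\le V+c .
$$
Apply (3) and (1). ∎

*Proof of Theorem 2.* We have $-\Gamma(V)\le-\langle U\rangle_\epsilon\le\epsilon-U$. Apply (3) with $F=-\Gamma$, and then (1). ∎

## Appendix C. Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* The pair $\big(\ell_2(h,x,y^*),\ell_2(h,x,-y^*)\big)$ is $(0,1)$, $(1,0)$ or, for $\ell_\gamma$ only, $(1,1)$. The corresponding conditional risks are $\frac{1-\tau}2$, $\frac{1+\tau}2$ and $1$. The first is the smallest and is attained by assumption. Subtracting it gives $U(x)$. ∎

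*Proof of Lemma 2.* For $a\le0$, balance and monotonicity give
$$
f_t(a)=\frac{\Phi(a)+\Phi(-a)}2+t\,\frac{\Phi(a)-\Phi(-a)}2\ \ge\ \Phi(0)=f_t(0). \tag{4}
$$
Call $x'$ *admissible* if $x'=x$ for the standard pair, or if $\|x'-x\|_p\le\gamma$ for the adversarial pair. For every admissible $x'$,
$$
\mathcal C_{\ell_1}(h,x)\ge f_\tau\big(y^*h(x')\big),\quad\text{with equality when $h$ is constant.} \tag{5}
$$
The constants $y^*a$ with $0\le a\le A$ therefore give, at every $x$,
$$
\mathcal C^*_{\ell_1}(x)\le\Phi(0)-\mathcal T(\tau). \tag{6}
$$

(a) If $U(x)>0$, then $\ell_2(h,x,y^*)=1$ by Lemma 1. Thus $y^*h(x')\le0$ for some admissible $x'$. By (5) and (4), $\mathcal C_{\ell_1}(h,x)\ge\Phi(0)$. Subtracting (6) gives $V(x)\ge\mathcal T(\tau)$.

(b) Since $|h(0)|\le A$, (5) with $x'=x=0$ gives $\mathcal C^*_{\ell_1}(0)\ge\inf_{|a|\le A}f_\tau(a)$. By (4), negative values of $a$ do not lower this infimum, so it equals $\Phi(0)-\mathcal T(\tau)$. The reverse inequality is (6). ∎

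## Appendix D. Proof of Theorem 3 and Theorem 5

*Proof of Theorem 3.* (a) By Lemma 1, $U\in\{0,\tau\}$. Lemma 2(a) and $\mathcal T(0)=0$ then give $\mathcal T(U)\le V$. In other words, $\Phi(0)-f_U(a)\le V$ for each real $a\in[0,A]$. The left side is affine in $U$, so $\Phi(0)-f_{\mathbb EU}(a)\le\mathbb EV$. Take the supremum over $a$.

(b) Concentrate the distribution at the origin with $\eta(0)=\frac{1+t}2$, and let $h\equiv-s$ for small $s>0$. By Lemma 1, $U(0)=t$. By Lemma 2(b), $V(0)=f_t(-s)-\Phi(0)+\mathcal T(t)$, which tends to $\mathcal T(t)$ as $s\to0$.

(c) Since $\mathcal T$ is convex and $\mathcal T(0)=0$, the ratio $\mathcal T(t)/t$ is non-decreasing. By Lemma 2(a), for either pair of losses,
$$
V\ge\frac{\mathcal T(2\beta)}{2\beta}\,\tau\qquad\text{almost surely on }\{U>0\}. \tag{7}
$$
For the standard pair, $U=\tau$ on this set. Elsewhere, $U=0\le V$. Take expectations. ∎

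*Proof of Theorem 5.* Lemma 1 and $\tau\ge2\beta$ give
$$
U\le\frac{1+\tau}2\le\frac{1+2\beta}{4\beta}\,\tau .
$$
Together with (7), this yields $V\ge\frac{2\mathcal T(2\beta)}{1+2\beta}U$ almost surely. Take expectations.

In the stated example, $\tau=2\beta$. On both labels, $h=0$ has target loss $1$ and surrogate loss $\Phi(0)$. Lemmas 1 and 2(b) give $U(0)=\frac{1+2\beta}2$ and $V(0)=\mathcal T(2\beta)$, so equality holds. ∎

*Derivation of Table 1.* In each row, $\Phi(0)=1$. On $a\ge0$, the function $f_t$ is non-increasing up to the point $a_t$ listed below and non-decreasing after it.

| Loss | $f_t(a)$ for $a\ge0$ | $a_t$ |
|---|---|---|
| Hinge | $1-ta$ for $a\le1$, then $\frac{1-t}2(1+a)$ | $1$ |
| Quadratic | $1-2ta+a^2$ for $a\le1$, then $\frac{1-t}2(1+a)^2$ | $t$ |
| Exponential | $\cosh a-t\sinh a$ | $\operatorname{artanh}t$ |
| Logistic | $1+\log_2\cosh\frac a2-\frac{ta}{2\ln2}$ | $2\operatorname{artanh}t$ |
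| Sigmoid | $1-t\tanh(ka)$ | $\infty$ |

Hence $\mathcal T(t)=1-f_t(\min\{a_t,A\})$, read as a limit when the argument is infinite. Substitution gives Table 1.

## Appendix E. Proof of Theorem 4

Fix $x$ and let $r=\sup_{g\in\mathcal H}\,[1-\ell_1(g,x,y)]$. By symmetry, $r$ does not depend on $y$. The constant $g\equiv y\min\{A,\rho\}$ shows that $r\ge\kappa$.

Since $\ell_1=1$ whenever $\ell_2=1$, we have $\ell_1\ge1-r+r\ell_2$ on both labels. Averaging over the label gives
$$
\mathcal C_{\ell_1}(h,x)\ge1-r+r\,\mathcal C_{\ell_2}(h,x). \tag{8}
$$
Now let $g$ approach the supremum for the label $y^*$, and use $\ell_1\le1$ for the other label. With Lemma 1, this gives
$$
\mathcal C^*_{\ell_1}(x)\le\tfrac{1+\tau}2(1-r)+\tfrac{1-\tau}2=1-r+r\,\mathcal C^*_{\ell_2}(x). \tag{9}
$$
Subtracting (9) from (8) yields $V\ge rU\ge\kappa U$. Taking expectations proves the bound.

For tightness, taking the infimum over $h$ in (8) shows that (9) is an equality. Concentrate the distribution at the origin with $\eta(0)=\frac{1+t}2$. There $r=\kappa$, because $\ell_1(g,0,y)\ge\Phi_\rho(yg(0))\ge1-\kappa$ for all $g\in\mathcal H$. The constant $h\equiv-\min\{A,\rho\}$ satisfies $\ell_1=1-\kappa+\kappa\ell_2$ on both labels, so (8) is also an equality. Hence $U(0)=t$ and $V(0)=\kappa t$. ∎

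## Appendix F. Comparison with the Distribution-Independent Theorems of AMMZ

Let $\underline h_\gamma(x)$ and $\overline h_\gamma(x)$ be the infimum and supremum of $h$ on the $\gamma$-ball around $x$. As in Section 3, $(u,v)$ is the regret pair of a triple $(h,x,\eta)$.

**Tightness (their Theorems 4 and 6).** Under the assumptions of these theorems, their transformation at $t$ is the infimum of $v$ over the triples with $\eta=\frac{1+t}2$ and, respectively, $h(x)<0$ or $\overline h_\gamma(x)<0$. The claim is that some distribution and hypothesis have $\mathcal E_{\ell_2}(h)=t$ and $\mathcal E_{\ell_1}(h)$ between this infimum and the infimum plus $\delta$.

Lemma 1 applies to each such triple, because the first theorem assumes that both signs are attained at every $x$ and the second assumes symmetry. It gives $u=t$. Choose a triple within $\delta$ of the infimum and apply Corollary 1. Convexity is not needed for this claim.

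**The adversarial bound (their Theorem 5).** Here $\mathcal H$ is symmetric, $\Psi$ is convex and $\Psi(0)=0$. For $\eta\ge\frac12$, they assume:

- $\Psi(\langle2\eta-1\rangle_\epsilon)\le v$ when $\overline h_\gamma(x)<0$;
- $\Psi(\langle\eta\rangle_\epsilon)\le v$ when $\underline h_\gamma(x)\le0\le\overline h_\gamma(x)$, unless every hypothesis has this property at $x$.

Like AMMZ, we identify these two situations with the last two cases of Lemma 1. This is valid when the extrema on the ball are attained, for instance for continuous hypotheses.

Replacing $(h,\eta)$ by $(-h,1-\eta)$ preserves $(u,v)$, so we may take $\eta\ge\frac12$. If no hypothesis has zero target loss at $(x,+1)$, then by symmetry all target losses at $x$ equal $1$, and $u=0$. Otherwise Lemma 1 gives $u\in\{0,2\eta-1,\eta\}$. In every case $\Psi(\langle u\rangle_\epsilon)\le v$, and Corollary 1 gives their bound.

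**The standard bound (their Theorem 3).** This theorem assumes that both signs are attained at every $x$, that $\Psi$ is convex with $\Psi(0)=0$, and that $\Psi(\langle2\eta-1\rangle_\epsilon)\le v$ whenever $\eta\ge\frac12$ and $h(x)<0$. These assumptions do not imply (2).

For a counterexample, let $\mathcal H$ consist of the constants $-1,0,1$, and take the hinge loss and $\epsilon=0$. The only hypothesis tested is $h\equiv-1$, for which $v=2(2\eta-1)$. Thus $\Psi(u)=2u$ satisfies the assumptions. But $\eta\equiv0$ and $h\equiv0$ give $\mathcal E_{\ell_{0-1}}(h)=\mathcal E_\Phi(h)=1$, and (2) would read $2\le1$.

The statement becomes true if one also requires $\Psi(\langle1-2\eta\rangle_\epsilon)\le v$ whenever $\eta<\frac12$ and $h(x)\ge0$. By Lemma 1, the two conditions cover all triples with $u>0$, so Corollary 1 applies. The explicit bounds of AMMZ are unaffected, since our Theorems 3 and 4 prove them directly.
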